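# Policy Committees with Optimal Task Sample Complexity in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy committee is a set of $K$ policies intended to contain a near-optimal policy for most tasks from an unknown distribution. Ge et al. (2025) learn one by clustering task parameters. Their guarantee is a $1-1/e$ fraction of the mass $p^*$ of the best $K$ parameter cubes, and their running time is exponential in the task dimension $d$. We remove both limitations, keeping the committee size and the suboptimality bound, by solving the sampled tasks and ranking them by value. Our first algorithm attains coverage $p^*-\beta$ with probability $1-\alpha$ from $O((K+\log(1/\alpha))/\beta^2)$ tasks, which we prove optimal. Its running time is linear in $d$ and exponential only in $K$. Our second algorithm is polynomial in all parameters and attains coverage $0.65\,p^*-\beta$, beyond the factor $1-1/e$, from $\tilde O(K/\beta)$ tasks. We also show that the suboptimality bound is tight, that task parameters alone do not suffice, and that coverage $p^*-\beta$ is NP-hard to achieve when $K$ is unbounded.

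## 1. Introduction

When reinforcement learning (RL) tasks are diverse, no single policy may be good for most of them. Ge et al. (2025) therefore proposed learning a small *committee* of policies. A committee is judged by its *coverage*: the probability that one of its members is near-optimal on a fresh task.

Their benchmark $p^*$ is the largest task mass contained in $K$ cubes of radius $\epsilon$ in the parameter space $\mathbb R^d$. Suppose that values are $\Lambda$-Lipschitz in the parameter and that single tasks can be solved to accuracy $\eta$. Their main result (Theorem 3.7 there) gives suboptimality $2\Lambda\epsilon+\eta$ with coverage about $(1-1/e)p^*$, in time exponential in $d$. They also prove that finding even one good cube is as hard as Maximum Clique.

We show that a good committee can be learned without finding any cube. Two tasks in one cube may be $2\epsilon$ apart, so transferring a policy between them ordinarily costs $4\Lambda\epsilon$. Transferring from the task of *higher value* costs only $2\Lambda\epsilon$. The highest-valued sampled task in a cube can therefore replace its center. This turns committee learning into a covering problem in which each representative serves only tasks ranked below it.

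Our contributions are as follows (see Table 1).

- **No approximation factor, with optimal sample complexity.** We obtain coverage $p^*-\beta$ from $O((K+\log(1/\alpha))/\beta^2)$ tasks in every dimension (Theorem 3.5(a)). We prove a matching lower bound.
- **Beyond $1-1/e$ in polynomial time.** We obtain coverage $0.65\,p^*-\beta$ in time polynomial in both $K$ and $d$. The same algorithm has coverage tending to one as $p^*\to1$ (Theorem 3.5(b,c)).
- **Limits.** The constant $2$ in the suboptimality is tight, and the two results cannot be merged unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 3.6). Choosing representatives from parameters alone cannot give either result (Theorem 3.7).

| Method | Suboptimality | Coverage | Tasks $n$ | Selection time | RL runs |
|---|---|---|---|---|---|
| Ge et al., as stated | $2\Lambda\epsilon+\eta$ | $(1-\frac1e)(p^*-\beta)$ | $O(K^2/\beta^2)$ | $n^{O(d)}$ | $K$ |
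| Exhaustive search over cubes | $2\Lambda\epsilon+\eta$ | $p^*-\beta$ | $\tilde O(Kd/\beta^2)$ | $n^{O(Kd)}$ | $K$ |
| $K$-center with outliers | $4\Lambda\epsilon+\eta$ | $p^*-\beta$ | $\tilde O(K/\beta^2)$ | $\mathrm{poly}(n,d)$ | $K$ |
| **Theorem 3.5(a)** | $2\Lambda\epsilon+\eta$ | $p^*-\beta$ | $\Theta(K/\beta^2)$ | $O(dn^2)+\beta^{-O(K)}$ | $n$ |
| **Theorem 3.5(b)** | $2\Lambda\epsilon+\eta$ | $0.65p^*-\beta$ | $\tilde O(K/\beta)$ | $\mathrm{poly}(n,d)$ | $n$ |

*Table 1. Guarantees at constant confidence. In the first row, the error term $K\beta$ of Ge et al. is renamed $\beta$. The second row follows from VC theory. The third combines Chakrabarty et al. (2022) with sample compression. Our RL runs also report a value (Assumption 2.3).*

**Related Work.** Three lines of research are relevant.

*Policy libraries.* Mahmud et al. (2013) cluster solved MDPs to obtain source policies, and Cho et al. (2024) select source tasks sequentially. Cho et al. (2026) emphasize that transfer is directional and treat source selection as set cover, with volumetric bounds on the library size. Engelen et al. (2026) study the complexity of portfolios under worst-case regret. For coverage of an unknown distribution under a fixed budget, we know of no published improvement on Ge et al. (2025).

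*Clustering with outliers.* Chakrabarty et al. (2016) give a 2-approximation for $k$-center with outliers. Chakrabarty et al. (2022) extend it to unrestricted centers by round-or-cut, with constraints on disjoint balls. We borrow that framework. Their rounding processes points in order of fractional coverage, whereas our order is dictated by task values. Our sweep adapts the two-pass algorithm of Frank (1976), an instance of local ratio (Bar-Yehuda et al., 2004). For general maximum coverage, $1-1/e$ is optimal unless $\mathsf P=\mathsf{NP}$ (Feige, 1998).

*Sample compression.* Choosing $K$ sampled tasks is a compression scheme (Littlestone and Warmuth, 1986). General agnostic compression bounds contain an unavoidable logarithm (Hanneke and Kontorovich, 2019). We remove it here by combining model selection with chaining, in the spirit of Audibert and Bousquet (2007). Lemma A.2 is a special case of the stable compression phenomenon (Bousquet et al., 2020).

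## 2. Model

We use the multi-task MDP model of Ge et al. (2025). Tasks share a state space, an action space, an initial distribution, a horizon $h$, a discount $\gamma$ and a policy class $\mathcal P$. A task is a parameter $\theta\in\mathbb R^d$ drawn from an unknown distribution $\Gamma$. Write
$$V^\pi_\theta=\mathbb E\Big[\sum_{t=0}^h\gamma^tr_\theta(s_t,a_t)\,\Big|\,\pi\Big],\qquad V_\theta^*=\max_{\pi\in\mathcal P}V^\pi_\theta .$$
All norms are $\ell_\infty$.

**Definition 2.1** (Ge et al., 2025). A committee $\Pi\subseteq\mathcal P$ is an *$(\epsilon',p)$-cover* for $\Gamma$ if
$$\Pr_{\theta\sim\Gamma}\Big[\max_{\pi\in\Pi}V_\theta^\pi\ge V^*_\theta-\epsilon'\Big]\ge p.$$
For given $K$ and $\epsilon>0$, the *optimal parameter coverage* is
$$p^*=1-\delta^*=\max_{c_1,\dots,c_K\in\mathbb R^d}\ \Pr_{\theta\sim\Gamma}\Big[\min_k\|\theta-c_k\|\le\epsilon\Big].$$

The maximum is attained, because the covered mass is upper semicontinuous in the centers and diverging centers cover vanishing mass.

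**Assumption 2.2.** For all $\pi\in\mathcal P$ and all $\theta,\theta'$, we have $|V^\pi_\theta-V^\pi_{\theta'}|\le\Lambda\|\theta-\theta'\|$.

Ge et al. assume shared dynamics and $L$-Lipschitz rewards, which gives $\Lambda=L\sum_{t=0}^h\gamma^t$. (For $\gamma=1$ they write $Lh$, counting $h$ reward steps.) Varying dynamics are also allowed. If rewards lie in $[0,R]$ and transitions are $L'$-Lipschitz in total variation, coupling the trajectories gives $\Lambda=\sum_{t=0}^h\gamma^t(L+RL't)$.

**Assumption 2.3.** Given $\theta$, a solver returns $\pi\in\mathcal P$ and a number $g$ with $V^*_\theta-\eta\le g\le V^\pi_\theta$. Different calls use independent randomness.

This is the $\eta$-optimal solver of Ge et al. followed by policy evaluation, with $g=V^\pi_\theta$. If evaluation uses rollouts and has error $\zeta$, subtracting $\zeta$ from the estimate satisfies the assumption with $\eta+2\zeta$. If each call can fail with probability $\alpha'$, our failure probabilities for $n$ tasks grow by at most $n\alpha'$. To see this, couple with a solver whose invalid outputs are replaced by valid ones.

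**Problem 1.** From i.i.d. tasks, find a committee of at most $K$ policies that is a $(2\Lambda\epsilon+\eta,\,p)$-cover, with $p$ as close to $p^*$ as possible.

## 3. Algorithms for Learning a Policy Committee

### 3.1 A High-Level Algorithmic Framework

Both algorithms have three steps.

1. **Sample** $n$ tasks from $\Gamma$.
2. **Solve** them in parallel, obtaining *solved tasks* $z=(\theta,\pi,g)$.
3. **Select** at most $K$ solved tasks and return their policies.

Solved tasks are i.i.d., and we write $\mu$ for their law.

**Definition 3.1.** A solved task $(\theta,\pi,g)$ *serves* $(\theta',\pi',g')$ if $\|\theta-\theta'\|\le2\epsilon$ and $g\ge g'$. For a set $S$ of solved tasks, $A(S)$ is the set of all solved tasks served by some member of $S$.

**Lemma 3.2.** *The policies of $S$ form a $(2\Lambda\epsilon+\eta,\ \mu(A(S)))$-cover for $\Gamma$.*

*Proof.* If $(\theta,\pi,g)$ serves $(\theta',\pi',g')$, then
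$$V^\pi_{\theta'}\ge V^\pi_\theta-2\Lambda\epsilon\ge g-2\Lambda\epsilon\ge g'-2\Lambda\epsilon\ge V^*_{\theta'}-\eta-2\Lambda\epsilon .$$
The parameter marginal of $\mu$ is $\Gamma$. ∎

This is the usual simulation argument with one term discarded by its sign, as in optimistic exploration (Brafman and Tennenholtz, 2002). The value $g'$ of a test task appears only in the analysis, so no test task is ever solved.

For the analysis, fix optimal centers $c_1,\dots,c_K$. Let $C_k$ consist of the solved tasks for which $k$ is the first index with $\|\theta-c_k\|\le\epsilon$. These sets are disjoint, each has parameter diameter at most $2\epsilon$, and their union $C$ satisfies $\mu(C)=p^*$.

We use no other property of the $C_k$. Our upper bounds therefore hold in any task metric, against any $K$ sets of diameter at most $2\epsilon$.

### 3.2 Selection

**Chained Selection Algorithm (CSA).** A larger pool of candidates contains better representatives but is easier to overfit. CSA chooses one committee from each of a growing sequence of pools, and penalizes changes between consecutive committees.

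For $\alpha,\beta\in(0,1/2]$, set
$$M=K+\lceil\ln(4/\alpha)\rceil,\qquad \xi=\beta/100,\qquad J=\lceil\log_4(1/\xi)\rceil,$$
$$m_j=5j4^jM,\qquad\lambda_j=2^j\xi,\qquad N=\lceil M/\xi^2\rceil .$$
Draw $m_J$ solved tasks as candidates. Let $\mathcal F_j$ be the family of subsets of size at most $K$ of the first $m_j$ candidates. Draw $N$ further solved tasks, with empirical distribution $\hat\mu$.

A *chain* is a sequence $(S_1,\dots,S_J)$ with $S_j\in\mathcal F_j$. Writing $A_j=A(S_j)$ and $A_0=\emptyset$, define
$$\operatorname{score}(S_1,\dots,S_J)=\hat\mu(A_J)-\sum_{j=1}^J\lambda_j\,\hat\mu(A_j\triangle A_{j-1}).$$
CSA finds a chain of maximum score by dynamic programming and returns $S_J$.

**Theorem 3.3.** *CSA uses $n=O(M/\beta^2)$ tasks and $O(dn^2)+(M/(K\beta))^{O(K)}$ operations. With probability at least $1-\alpha$, its output $S$ satisfies $\mu(A(S))\ge p^*-\beta$.*

The proof, in Appendix A, follows the highest-valued candidate of each $C_k$ as the pool grows. Either the regions these candidates serve approach $C$ geometrically, so that the penalties are summable, or one of the regions already has more mass than $C$.

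**Sweep-and-Round Algorithm (SRA).** To avoid exponential dependence on $K$, we use a linear relaxation. Number the $n$ solved tasks in nonincreasing order of $g$, and put
$$U(v)=\{u\le v:\|\theta_u-\theta_v\|\le2\epsilon\}.$$
Every member of $U(v)$, including $v$ itself, serves $v$. Let $F(S)$ be the fraction of the sample served by $S$.

Call $I\subseteq[n]$ *separated* if all its pairwise parameter distances exceed $2\epsilon$. Write $x(I)=\sum_{v\in I}x_v$. For $q=0,\dots,n$, define
$$P_q=\{x\in[0,1]^n:\ x([n])\ge q,\ \ x(I)\le K\text{ for every separated }I\}.$$

The subroutine $\mathrm{Sweep}(b)$ takes $b\in[0,1]^n$ and returns a pair $(y,I)$ after two passes.

1. For $v=1,\dots,n$, set $y_v=\max\{0,\ b_v-y(U(v)\setminus\{v\})\}$.
2. Start with $I=\emptyset$. Scan the support of $y$ from last to first, adding $v$ to $I$ whenever $I$ stays separated.

The subroutine $\mathrm{Round}(x)$ runs $\mathrm{Sweep}$ on $x$, and on the indicator of $\{v:x_v\ge t\}$ for each positive entry $t$ of $x$. If some resulting set has $x(I)>K$, it returns that violated constraint. Otherwise it returns the candidate with the largest $F$ among the following.

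- From $\mathrm{Sweep}(x)$: make $K$ independent draws, each choosing $u$ with probability $y_u/K$ and nothing with the remaining probability. Derandomize by conditional expectations.
- From each threshold $t$: assign every $v$ with $x_v\ge t$ to one member of $U(v)$ in the support of that sweep. Keep up to $K$ members with the most assignments.

SRA runs the ellipsoid method on each $P_q$, using $\mathrm{Round}$ to generate cuts and stopping when it returns a set. The output is the best set found.

**Theorem 3.4.** *SRA runs in time polynomial in $n$ and $d$. If a fraction $\hat p$ of the sample lies in $C$, its output $S$ satisfies $|S|\le K$ and*
$$F(S)\ge\Psi(\hat p),\qquad\text{where }\ \Psi(p)=\max\big\{0.652\,p,\ 1-\sqrt{2(1-p)}\big\}.$$

The proof is in Appendix B. Independent draws come close to the factor $1-1/e$ only on entries $x_v$ near one, and those are the entries on which thresholding loses almost nothing.

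### 3.3 Theoretical Analysis for Multi-Task RL

Combining the selection guarantees with Lemma 3.2 gives our main result.

**Theorem 3.5.** *Suppose Assumptions 2.2 and 2.3 hold, and let $\alpha,\beta\in(0,1/2]$. In each case below, we can compute from $n$ solved tasks a committee of at most $K$ policies that, with probability at least $1-\alpha$, is a $(2\Lambda\epsilon+\eta,\ p)$-cover for $\Gamma$.*

*(a) Using CSA:*
$$p=p^*-\beta,\qquad n=O\Big(\frac{K+\log(1/\alpha)}{\beta^2}\Big).$$

*(b) Using SRA, in polynomial time:*
$$p=0.65\,p^*-\beta,\qquad n=O\Big(\frac{K\log(1/\beta)+\log(1/\alpha)}{\beta}\Big).$$

*(c) Using SRA, in polynomial time:*
$$p=1-\sqrt{2\delta^*}-\beta,\qquad n=O\Big(\frac{K\log(1/\beta)+\log(1/\alpha)}{\beta^2}\Big).$$

*All implied constants are absolute.*

See Appendix C for the proof. Taking $\beta=p^*/100$ in (b) gives coverage $0.64\,p^*$, which exceeds the guarantee of Ge et al. at every sample size. When $p^*$ and $\alpha$ are constants, this takes only $O(K)$ tasks and RL runs.

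### 3.4 Lower Bounds

The next two results use one-step MDPs with deterministic policies, $\Lambda=L=1$ and $\eta=0$. They therefore apply within the setting of Ge et al.

**Theorem 3.6.**

*(a) For every $K$ and $d\ge K$, there is an instance with $p^*=1$ on which every committee of size $K$ has coverage at most $K/d$ at any suboptimality below $2\Lambda\epsilon$.*

*(b) Let $\alpha\le1/10$ and $\beta\le1/32$. A learner that on every instance returns a $(2\Lambda\epsilon,\,p^*-\beta)$-cover of size at most $K$ with probability $1-\alpha$ needs $\Omega((K+\log(1/\alpha))/\beta^2)$ tasks, even when $d=1$.*

*(c) There is a constant $\beta_0>0$ with the following property. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for no $c<3$ does a learner running in time polynomial in $K$ and $d$ return, on every instance and with probability $2/3$, a $(c\Lambda\epsilon,\,p^*-\beta_0)$-cover of size at most $K$.*

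The proof is in Appendix D.

Call a method *parameter-only* if it chooses representatives in $\mathbb R^d$ from the sampled parameters alone and returns their optimal policies. The construction behind the main theorem of Ge et al. has this form.

**Theorem 3.7.** *Let $K=1$. For every parameter-only method using $n$ tasks in dimension $d$, there is an instance with $p^*=1$ on which its expected coverage at suboptimality $2\Lambda\epsilon$ is at most $\frac12+\frac{n+1}{d}$.*

The proof is in Appendix E. One consequence is that the sample bound stated by Ge et al. cannot hold for their algorithm uniformly in $d$. With $\alpha=\beta=0.05$ it would give expected coverage above $0.57$, whereas Theorem 3.7 gives at most $0.55$ once $d\ge20(n+1)$. The discrepancy arises because their proof applies Hoeffding's inequality to regions chosen from the sample. Table 1 compares against their bound as printed, and our proofs do not use it.

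## 4. Conclusion and Limitations

Ranking sampled tasks by value lets a committee match the best parameter cover, with an optimal number of tasks and in any dimension. It also permits a polynomial-time factor above $1-1/e$.

The main cost is one RL run and one value estimate per sampled task, where Ge et al. need $K$ runs in total. Theorem 3.7 shows that some information beyond the parameters is needed, but it does not determine the least number of runs. The best polynomial-time factor lies between $0.65$ and a constant below one, and remains open. Our sample bounds have large unoptimized constants, and we have not evaluated the algorithms experimentally.

## Appendix A. Proof of Theorem 3.3

We write $\mu f$ for the mean of $f$ under $\mu$. The first lemma is a standard Chernoff bound.

**Lemma A.1.** *Let $f$ take values in $\{-1,0,1\}$, let $0<\lambda\le1/6$, and let $\hat\mu$ be the empirical distribution of $N$ independent draws from $\mu$. For $t>0$, each of the following two inequalities holds with probability at least $1-e^{-t}$:*
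$$\mu f-3\lambda\,\mu|f|-\frac t{\lambda N}\ \le\ \hat\mu\big(f-\lambda|f|\big)\ \le\ \mu f+\frac t{\lambda N}.$$

*Proof.* Put $\psi=f-\lambda|f|$ and $u=\lambda f$, so that $\lambda\psi=u-u^2$. For $|u|\le1/6$ we have $e^{u-u^2}\le1+u$ and $e^{-u+u^2}\le1-u+3u^2$. Hence
$$\mu e^{\lambda\psi}\le e^{\lambda\mu f},\qquad \mu e^{-\lambda\psi}\le e^{-\lambda\mu f+3\lambda^2\mu|f|}.$$
Apply Markov's inequality to the products over the $N$ draws. ∎

The *leaders* of a sample are obtained by taking, from each $C_k$ that the sample meets, one sampled member with the largest $g$.

**Lemma A.2.** *Let $S$ be the leaders of $m$ independent draws from $\mu$. For every integer $R\ge K$,*
$$\Pr\big[\mu(C\setminus A(S))>5R/m\big]\le e^{K-R}.$$

*Proof.* Let $D_k$ be the mass of the part of $C_k$ whose value exceeds that of its leader. If $C_k$ has no leader, set $D_k=\mu(C_k)$. Since $C_k$ has diameter at most $2\epsilon$, we have $\mu(C\setminus A(S))\le\sum_kD_k$.

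For $0<x<\mu(C_k)$, define
$$w=\inf\{y:\mu(C_k\cap\{g>y\})\le x\},\qquad E_k(x)=C_k\cap\{g\ge w\}.$$
By continuity of measure, $\mu(E_k(x))\ge x$ and $\mu(C_k\cap\{g>w\})\le x$. Thus $D_k>x$ forces the sample to avoid $E_k(x)$.

Suppose $\sum_kD_k>5R/m$. The integers $\max\{\lceil mD_k\rceil-1,0\}$ then sum to more than $5R-K\ge4R$. Decreasing them gives nonnegative integers $a_k$ with sum $4R$ such that $D_k>a_k/m$ whenever $a_k\ge1$.

For a fixed vector $(a_k)$, this event either is impossible or forces the sample to avoid disjoint sets $E_k(a_k/m)$ of total mass at least $4R/m$. Its probability is therefore at most $e^{-4R}$. There are at most $2^{4R+K}$ such vectors, and $2^K(2/e)^{4R}\le e^{K-R}$. ∎

**Proof of Theorem 3.3.** Since $1/\xi\le4^J<4/\xi$ and $\xi\le1/200$, every $\lambda_j$ is at most $2\sqrt\xi<1/6$. Also,
$$\ln|\mathcal F_j|\le K\ln\frac{em_j}K=K\ln(5j4^j)+K\ln\frac{eM}K\le3jK+M\le4jM .$$

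*Step 1: all scores are accurate.* Condition on the candidates. For every $j$ and every pair $S,S'\in\mathcal F_j$, apply Lemma A.1 with
$$f=\mathbf 1_{A(S)}-\mathbf 1_{A(S')},\qquad\lambda=\lambda_j,\qquad t=9jM.$$
There are at most $e^{8jM}$ pairs at level $j$, so the total failure probability is at most $2\sum_{j\ge1}e^{-jM}$.

The families $\mathcal F_j$ are nested and contain $\emptyset$. The score of a chain equals $\sum_j\hat\mu(f_j-\lambda_j|f_j|)$, where $f_j=\mathbf 1_{A_j}-\mathbf 1_{A_{j-1}}$. Moreover,
$$\sum_j\frac{9jM}{\lambda_jN}\le9\xi\sum_{j\ge1}j2^{-j}=18\xi.$$
Summing over $j$, every chain satisfies
$$\mu(A_J)-3\sum_j\lambda_j\mu(A_j\triangle A_{j-1})-18\xi\ \le\ \operatorname{score}\ \le\ \mu(A_J)+18\xi. \tag{1}$$

*Step 2: the leaders serve almost all of $C$.* Let $T_j\in\mathcal F_j$ be the leaders of the first $m_j$ candidates. Put $B_j=A(T_j)$ and $B_0=\emptyset$. Lemma A.2 with $R=jM$ gives
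$$\mu(C\setminus B_j)\le4^{-j}\qquad(0\le j\le J), \tag{2}$$
except with probability $\sum_{j\ge1}e^{K-jM}$. The failure probabilities of (1) and (2) sum to at most $3e^{K-M}/(1-e^{-M})\le\alpha$. Assume both hold.

*Step 3: some chain scores well.* Put $o_j=\mu(B_j\setminus C)$. Let $\ell$ be the first $j\in[J]$ with $o_j\ge2\cdot4^{-j}$, or $\ell=J$ if there is none. In either case,
$$o_\ell/2-4^{-\ell}\ge-4^{-J}\ge-\xi. \tag{3}$$

By (2), we have $\mu(B_j\triangle C)\le3\cdot4^{-j}$ for $0\le j<\ell$, and $\mu(B_\ell\triangle C)\le4^{-\ell}+o_\ell$. The triangle inequality then gives, for $1\le j\le\ell$,
$$\mu(B_j\triangle B_{j-1})\le15\cdot4^{-j}+o_\ell\mathbf 1[j=\ell].$$
Using $\lambda_\ell\le1/6$, we obtain
$$3\sum_{j\le\ell}\lambda_j\mu(B_j\triangle B_{j-1})\le45\xi+o_\ell/2 .$$

Consider the chain $S_j=T_{\min(j,\ell)}$, which pays no penalty after level $\ell$. Its last region has mass $\mu(B_\ell)\ge p^*-4^{-\ell}+o_\ell$. By (1) and (3), its score is at least
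$$p^*-4^{-\ell}+o_\ell/2-63\xi\ge p^*-64\xi.$$
The chain chosen by CSA scores at least as much. By (1), its last region has mass at least $p^*-82\xi\ge p^*-\beta$.

*Step 4: resources.* We have $m_J=O(M\beta^{-1}\log(1/\beta))$, so $n=m_J+N=O(M/\beta^2)$. The serving relation on the sample takes $O(dn^2)$ operations to compute. Maximizing the score is a longest-path problem on the layers $\mathcal F_1,\dots,\mathcal F_J$, and costs $O(JNK|\mathcal F_J|^2)$ operations. Since $|\mathcal F_J|\le(em_J/K)^K$, this is $(M/(K\beta))^{O(K)}$. ∎

## Appendix B. Proof of Theorem 3.4

**Lemma B.1.** *The output $(y,I)$ of $\mathrm{Sweep}(b)$ satisfies $0\le y\le b$, $\ y(U(v))\ge b_v$ for all $v$, and $y([n])\le b(I)$. If $b$ is a 0/1 vector, so is $y$.*

*Proof.* The first two claims and the last follow from the recursion. The recursion also gives $y(U(v))=b_v$ whenever $y_v>0$.

Every $u$ in the support of $y$ either enters $I$ or is within $2\epsilon$ of some $v\in I$ with $v>u$. In both cases $u\in U(v)$ for some $v\in I$. Since $I$ lies in the support of $y$,
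$$y([n])\le\sum_{v\in I}y(U(v))=b(I).\qquad∎$$

**Lemma B.2.** *For rational $x\in[0,1]^n$, $\mathrm{Round}(x)$ runs in polynomial time. If it returns no violated constraint, it returns $S$ with $|S|\le K$ and $F(S)\ge\Psi(\bar x)$, where $\bar x=x([n])/n$.*

*Proof.* There are at most $n+1$ sweeps, and the conditional expectations are sums of explicit products, so the time is polynomial.

Suppose every sweep has $x(I)\le K$. Let $W$ be the best value of $F$ among the candidates. Let $G(t)$ be the fraction of indices with $x_v\ge t$, so that $\bar x=\int_0^1G(t)\,dt$.

*Independent draws.* For $\mathrm{Sweep}(x)$, Lemma B.1 gives $y([n])\le K$, so the draws are well defined. They miss $U(v)$ with probability $(1-y(U(v))/K)^K\le e^{-x_v}$. Therefore
$$W\ge\frac1n\sum_v(1-e^{-x_v})=\int_0^1e^{-t}G(t)\,dt. \tag{4}$$

*Thresholds.* At threshold $t$, the vector $y$ is the indicator of a set $Y$ that meets $U(v)$ whenever $x_v\ge t$. Lemma B.1 gives $|Y|\le|I|$. Also $t|I|\le x(I)\le K$, so $|Y|\le K/t$. The retained members thus receive at least a fraction $t$ of the assignments, and
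$$W\ge tG(t). \tag{5}$$
This extends to all $t\in(0,1]$: either $G(t)=0$, or we can raise $t$ to the next entry of $x$ without changing $G(t)$.

*The first bound.* Put $\kappa=2(1-e^{-1/2})$, the mean of $e^{-t}$ on $[0,1/2]$. Both $e^{-t}$ and $G$ are nonincreasing, so Chebyshev's integral inequality gives $\kappa\int_0^{1/2}G\le\int_0^{1/2}e^{-t}G$. On $[1/2,1]$ we have $\kappa\ge e^{-t}$. Hence, by (4) and (5),
$$\kappa\bar x\le\int_0^1e^{-t}G(t)\,dt+\int_{1/2}^1(\kappa-e^{-t})G(t)\,dt\le W\Big(1+\kappa\ln2-\int_{1/2}^1\frac{e^{-t}}t\,dt\Big).$$
Here $\kappa>0.7869$ and $\kappa\ln2<0.546$. Bounding $e^{-t}$ below by its degree-five Taylor polynomial gives
$$\int_{1/2}^1\frac{e^{-t}}t\,dt\ge\ln2-\frac12+\frac3{16}-\frac7{144}+\frac{15}{1536}-\frac{31}{19200}>0.340 .$$
Thus $W\ge(0.7869/1.206)\,\bar x\ge0.652\,\bar x$.

*The second bound.* By (5), for $W<t\le1$ we have $1-G(t)\ge(t-W)/t\ge t-W$. Therefore
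$$1-\bar x\ge\int_W^1(t-W)\,dt=\frac{(1-W)^2}2,$$
which gives $W\ge1-\sqrt{2(1-\bar x)}$. ∎

**Proof of Theorem 3.4.** We use the following form of the ellipsoid method (Grötschel et al., 1988, Theorem 6.4.1). Given a separation oracle for a rational polytope whose defining inequalities have polynomial encoding length, it finds a point of the polytope or reports emptiness in oracle-polynomial time.

On a query $x$ for $P_q$, first check the box constraints and the constraint $x([n])\ge q$. If they hold, call $\mathrm{Round}(x)$. Until $\mathrm{Round}$ returns a set, every answer is a valid separating inequality with coefficients in $\{0,\pm1\}$. If the method outputs a point of $P_q$, we call $\mathrm{Round}$ on that point, where it must return a set.

So whenever $P_q\ne\emptyset$, we obtain in polynomial time a set with $F(S)\ge\Psi(q/n)$, because $\Psi$ is nondecreasing.

A separated set contains at most one member of each $C_k$. The indicator of the sampled tasks lying in $C$ therefore belongs to $P_{n\hat p}$, which proves the theorem. ∎

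## Appendix C. Proof of Theorem 3.5

By Lemma 3.2, it suffices to bound $\mu(A(S))$ from below. Part (a) is then Theorem 3.3.

For (b) and (c), take $n>K$, fix $0<\lambda\le1/6$, and set
$$t=K\ln(en/K)+\ln(2/\alpha).$$
Index the tasks in the order they were drawn, and fix an index set $S$ of size at most $K$. Conditional on these tasks, the others are i.i.d. By the upper inequality of Lemma A.1, with probability at least $1-e^{-t}$,
$$(1-\lambda)\big(nF(S)-K\big)\le n\mu(A(S))+t/\lambda .$$
There are at most $(en/K)^K$ index sets, and $K\le t/\lambda$. So with probability at least $1-\alpha/2$, all of them satisfy
$$\mu(A(S))\ge(1-\lambda)F(S)-\frac{2t}{\lambda n}. \tag{6}$$

**(b)** Take $\lambda=10^{-3}$. Lemma A.1 with $f=\mathbf 1_C$ shows that, with probability at least $1-\alpha/2$,
$$(1-\lambda)\hat p\ge(1-3\lambda)p^*-\frac t{\lambda n}.$$
Together with (6) and Theorem 3.4, this gives
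$$\mu(A(S))\ge0.652\cdot0.997\,p^*-\frac{3000\,t}n\ge0.65\,p^*-\frac{3000\,t}n .$$
The error term is at most $\beta$ for the stated $n$, with a sufficiently large constant.

**(c)** Take $\lambda=\sqrt{t/n}$. For the stated $n$, with a sufficiently large constant, $\lambda\le\beta/5<1/6$. By Bernstein's inequality, with probability at least $1-\alpha/2$,
$$1-\hat p\le\delta^*+\sqrt{2\delta^*t/n}+\frac{2t}{3n}\le\big(\sqrt{\delta^*}+\lambda\big)^2 .$$
Theorem 3.4 gives $F(S)\ge1-\sqrt{2\delta^*}-\sqrt2\lambda$. By (6),
$$\mu(A(S))\ge F(S)-3\lambda\ge1-\sqrt{2\delta^*}-5\lambda\ge1-\sqrt{2\delta^*}-\beta .\qquad∎$$

## Appendix D. Proof of Theorem 3.6

In this appendix and the next there is one state and $h=0$. A policy is an action $a$, and its value on task $\theta$ is $r_\theta(a)$.

**(a)** Let the actions be $[d]$, and let $r_\theta(a)$ be the $a$-th coordinate of $\theta$. Let $\Gamma$ be uniform on $2\epsilon e_1,\dots,2\epsilon e_d$. The center $(\epsilon,\dots,\epsilon)$ covers every task, so $p^*=1$. Action $a$ has suboptimality $2\epsilon$ on every task except $2\epsilon e_a$. Below that threshold, $K$ actions cover at most $K$ tasks.

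**(b)** We use Assouad's method (Tsybakov, 2009, Chapter 2). Take actions $a\in[2K]$, tasks $\theta_a=4\epsilon a$, and rewards $r_\theta(a)=-|\theta-\theta_a|$. At suboptimality $2\epsilon$, each action covers only its own task.

Put $\Delta=16\beta\le1/2$. For $\sigma\in\{\pm1\}^K$, let $\Gamma_\sigma$ give tasks $2k-1$ and $2k$ the masses $(1+\sigma_k\Delta)/(2K)$ and $(1-\sigma_k\Delta)/(2K)$. Then $p^*=(1+\Delta)/2$. The rewards do not depend on $\sigma$, so the solver reveals nothing about it.

Pad the committee to exactly $K$ actions. If it omits $b$ of the heavier tasks, it includes $b$ of the lighter ones and has coverage $p^*-b\Delta/K$. Estimate $\sigma_k$ by declaring heavier the member of pair $k$ that is in the committee, guessing arbitrarily if both or neither are. This makes at most $2b$ errors. Coverage at least $p^*-\beta$ therefore implies at most $K/8$ errors. The expected number of errors is at most $K/8+\alpha K<K/4$.

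Two distributions differing in one sign have KL divergence
$$\frac\Delta K\ln\frac{1+\Delta}{1-\Delta}\le\frac{3\Delta^2}K.$$
If $n\le K/(6\Delta^2)$, Pinsker's inequality bounds the total variation distance between their $n$-fold products by $1/2$. For uniform $\sigma$, each sign is then estimated incorrectly with probability at least $1/4$, a contradiction. Hence $n>K/(6\Delta^2)$.

The same estimate distinguishes $\sigma=\mathbf 1$ from $\sigma=-\mathbf 1$ with each error probability at most $\alpha$. These two sample distributions have KL divergence at most $3n\Delta^2$. The Bretagnolle–Huber inequality gives $2\alpha\ge\frac12e^{-3n\Delta^2}$, so
$$n\ge\frac{\ln(1/(4\alpha))}{3\Delta^2}.$$
The two bounds together prove (b).

**(c)** There is a constant $\beta_0>0$ such that approximating minimum vertex cover in cubic graphs within $1+5\beta_0$ is NP-hard (Alimonti and Kann, 2000).

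Let $(X,E)$ be a cubic graph with minimum vertex cover size $\tau$. Put $d=|X|+|E|=5|E|/3$. Since $\tau\ge|E|/3$, we have $d\le5\tau$.

Say that two distinct elements of $X\cup E$ *touch* if they are a vertex and an incident edge, or two edges with a common endpoint. Let $D(a,b)=2\epsilon$ for touching pairs, $D(a,b)=4\epsilon$ for other distinct pairs, and $D(a,a)=0$. This is a metric, so the vectors $\theta_a=(D(a,b))_b\in\mathbb R^d$ satisfy $\|\theta_a-\theta_b\|=D(a,b)$.

Let $\Gamma$ be uniform on these $d$ vectors. The actions are $X\cup E$, with
$$r_\theta(a)=f(a)-\|\theta-\theta_a\|,\qquad f=\epsilon\text{ on }X,\quad f=0\text{ on }E.$$
The solver is easy to simulate. On task $b$, action $b$ is optimal, and action $a$ has suboptimality $D(a,b)+f(b)-f(a)$. Below suboptimality $3\epsilon$, it follows that:

- a vertex task is covered only by its own action;
- an edge task is covered only by its own action or one that touches it.

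A vertex together with its incident edges has diameter $2\epsilon$, so these tasks lie in a cube of radius $\epsilon$. For $K=\tau$, this gives $p^*\ge(\tau+|E|)/d$.

Suppose a committee of size at most $\tau$ has coverage at least $p^*-\beta_0$. Say it contains $k_1$ vertices and $k_2\le\tau-k_1$ edges, and leaves $u$ edge tasks uncovered. Then $k_1+|E|-u\ge\tau+|E|-\beta_0d$, that is,
$$(\tau-k_1)+u\le\beta_0d.$$
Take its vertices, both endpoints of its edges, and one endpoint of each uncovered edge. This is a vertex cover of size at most
$$k_1+2k_2+u\le\tau+(\tau-k_1)+u\le(1+5\beta_0)\tau .$$
Running the learner for every $K\le|X|$ and keeping the smallest resulting vertex cover gives a randomized polynomial-time $(1+5\beta_0)$-approximation. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## Appendix E. Proof of Theorem 3.7

Draw, all independently, uniform signs $\sigma_j\in\{\pm1\}$ and uniform numbers $H_j\in[0,\epsilon]$ for $j\in[d]$. Let $\Gamma$ be uniform on the tasks $\theta_j=2\epsilon\sigma_je_j$. The center $\epsilon\sigma$ covers all of them, so $p^*=1$.

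The actions are the points $a\in\mathbb R^d$, with
$$r_\theta(a)=f(a)-\|\theta-a\|,\qquad f(a)=\tfrac12\max_j\,\max\{0,\ H_j-\|a-\theta_j\|\}.$$
The rewards are 1-Lipschitz in $\theta$. Since $f$ is $\frac12$-Lipschitz, the unique optimal action for task $\theta$ is $a=\theta$.

Condition on the sample and on the method's randomness. This fixes its representative $c\in\mathbb R^d$. The numbers $H_j$ and the signs of unsampled tasks keep their original joint law.

Let $i$ maximize $|c_i|$. If $\|c-\theta_j\|<\epsilon$, then $|c_j|>\epsilon$ while every other coordinate of $c$ is smaller than $\epsilon$ in absolute value, so $j=i$. It follows that $f(c)\le H_i/2$.

For an unsampled $j\ne i$, action $c$ has suboptimality
$$f(\theta_j)-f(c)+\|\theta_j-c\|\ \ge\ 2\epsilon+\Big[\frac{H_j-H_i}2-\sigma_jc_j\Big]$$
on task $\theta_j$. The bracketed variable is symmetric about zero and has no atoms. So task $j$ is uncovered with probability at least $1/2$.

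There are at least $d-n-1$ such indices. The coverage, averaged over the instance, the sample and the method's randomness, is therefore at most $\frac12+\frac{n+1}d$. Some fixed choice of $(\sigma,H)$ satisfies the same bound. ∎
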